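# Truncation lowers the worst-case iteration count of the regularized Newton method for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Li (Comput. Optim. Appl. 43:119–131, 2009) truncate the conjugate gradient solver in a regularized Newton method to make each iteration cheaper. We show that truncation can also reduce the *number* of iterations, and we determine by how much. The regularization is proportional to the gradient norm $\|g\|$, the Armijo constant is below $1/2$, and the solver stops at relative residual $\min\{1/2,C\|g\|^\nu\}$. Consider convex functions with Lipschitz Hessian, with fixed bounds on the Lipschitz constant, the diameter of the initial level set and the Hessian on that set. In every fixed dimension $n\ge6$, the worst-case number of iterations needed to reach objective accuracy $\varepsilon$ is
$$\Theta\big(\varepsilon^{-\min\{(1+3\nu)/2,\;7/8\}}\big).$$
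Thus exact solves, and the rule $\nu=1$ of Li and Li, have the sharp rate $k^{-8/7}$, whereas a constant relative tolerance has the sharp rate $k^{-2}$. A modified stopping rule attains the latter rate and keeps quadratic convergence under a local error bound.

**Keywords** Convex minimization · Regularized Newton method · Truncated conjugate gradient method · Worst-case complexity

## 1 Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
from a starting point $x_0$. We write $g(x)$ and $G(x)$ for the gradient and Hessian of $f$, and we fix positive constants $D,H,L$.

**Assumption A**

(i) The function $f$ is convex and of class $C^2$.

(ii) The set $\{x: f(x)\le f(x_0)\}$ has diameter at most $D$, and $\|G(x)\|\le H$ on it.

(iii) $\|G(x)-G(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

Let $X$ be the solution set and $f^*$ the optimal value. The Hessian may be singular everywhere.

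The regularized Newton (RN) method of Li, Fukushima, Qi and Yamashita [10] performs an Armijo search along the solution of
$$\big(G(x)+C_1\|g(x)\|I\big)d=-g(x). \tag{1.2}$$
It converges quadratically under a local error bound. Li and Li [11] showed that this remains true when (1.2) is solved by conjugate gradients (CG) to relative residual $\min\{1/2,C\|g\|\}$. Their aim was to save inner iterations. However, on Problems 5 and 6 of their Table 2, the truncated method also takes fewer *outer* iterations than the RN method: 15–17 against 20–22. This suggests a question. Can solving (1.2) less accurately improve the outer complexity, and how does that complexity depend on the tolerance?

It is well known in practice that oversolving a Newton equation can be unproductive [7]. For the method above, however, we know of no sharp global rate, even with exact solves. Polyak [14] analysed a damped version, whose rate is recorded in [12] as $O(k^{-1/4})$. The rate $O(k^{-2})$ is known for other methods: cubic regularization [13], regularization by a multiple of $\|g\|^{1/2}$ [6, 12], and regularization with an adaptively searched coefficient [5]. Doikov [4] obtains a linear rate with the regularization in (1.2) for the different class of quasi-self-concordant functions. Truncated Newton methods go back to [3]. Complexity bounds for regularized Newton-CG methods, such as those of [15, 19], show that suitably controlled inexactness preserves a good rate. They do not show that it improves one.

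In this paper, we answer the question for the relative tolerances $\min\{1/2,C\|g\|^\nu\}$, $0\le\nu<\infty$, and for exact solves, which we denote by $\nu=\infty$. Fix the parameters of the method, with Armijo constant below $1/2$. Let $N_\nu(\varepsilon)$ be the supremum, over all $(f,x_0)$ satisfying Assumption A, of the first $k$ with $f(x_k)-f^*\le\varepsilon$. We prove that, for each fixed $n\ge6$ and as $\varepsilon\to0$,
$$N_\nu(\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-(1+3\nu)/2}\big), & 0\le\nu\le 1/4,\\[2pt] \Theta\big(\varepsilon^{-7/8}\big), & 1/4\le\nu\le\infty.\end{cases} \tag{1.3}$$
So the worst case gets worse as the linear systems are solved more accurately, until $\nu=1/4$. The constants in the second line do not depend on $n$.

The improvement for small $\nu$ comes from the fact that the *first* CG iterate to meet a loose tolerance cannot be nearly orthogonal to the gradient. Accurate solutions can be. In our examples they follow a long curve folded onto a sphere, with the gradient almost normal to the sphere.

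The construction borrows several ideas. The folding follows Whitney's function that is nonconstant on a connected set of critical points [18], and it uses a snowflake curve of Assouad's type [1]. Prescribing the iterates and then interpolating a function is the approach of [2, 9]. Our interpolation step is based on [17].

Section 2 states the method. Section 3 proves the upper bounds and analyses the modified stopping rule. Section 4 constructs the matching examples.

## 2 The algorithm

We write $g_k=g(x_k)$, $G_k=G(x_k)$, $\gamma_k=\|g_k\|$, and
$$\mu_k=C_1\gamma_k,\qquad B_k=G_k+\mu_kI,\qquad \eta_k=\min\{1/2,\,C\gamma_k^\nu\}.$$
For $\nu=\infty$ we set $\eta_k=0$. Arithmetic is exact throughout.

**Algorithm TRN($\nu$)**

*Initialization* Fix $C,C_1>0$, $\sigma\in(0,1/2)$, $\rho\in(0,1)$ and $x_0$. Set $k=0$.

*Step 0* If $g_k=0$, stop. Otherwise put $i=0$, $p_0=0$ and $q_0=s_0=-g_k$.

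*Step 1* Put
$$\alpha_i=\frac{\|q_i\|^2}{s_i^TB_ks_i},\qquad p_{i+1}=p_i+\alpha_is_i,\qquad q_{i+1}=q_i-\alpha_iB_ks_i.$$

*Step 2* If $\|q_{i+1}\|\le\eta_k\gamma_k$, put $d_k=p_{i+1}$ and go to Step 3. Otherwise put $s_{i+1}=q_{i+1}+(\|q_{i+1}\|^2/\|q_i\|^2)s_i$, increase $i$ by one and return to Step 1.

*Step 3* Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\lambda d_k)\le f(x_k)+\sigma\lambda g_k^Td_k. \tag{2.1}$$

*Step 4* Put $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one and return to Step 0.

TRN(1) is the method of [11], and TRN($\infty$) is the RN method. We put
$$r_k=B_kd_k+g_k,\qquad \delta_k=-g_k^Td_k,\qquad \varepsilon_k=f(x_k)-f^*.$$

The following lemma rests on the classical CG relations [8]. Its second part uses the fact that the inner loop did not stop earlier.

**Lemma 2.1** *The inner loop ends within $n$ steps, and the following statements hold.*

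(i) $\delta_k=d_k^TB_kd_k\ge\gamma_k^2/\|B_k\|$.

(ii) $\delta_k/\|d_k\|\ge\eta_k\gamma_k/\sqrt n$.

*Proof* The residuals $q_j=-g_k-B_kp_j$ are mutually orthogonal, the directions $s_j$ are $B_k$-conjugate, and $p_j\in\mathrm{span}\{q_0,\dots,q_{j-1}\}$. Hence $d_k=p_i$ for some $i\le n$, and $q_i^Tp_i=0$ gives $\delta_k=p_i^TB_kp_i$. By conjugacy, for $j\le i$,
$$\delta_k=p_j^TB_kp_j+(p_i-p_j)^TB_k(p_i-p_j).$$
Taking $j=1$ gives $\delta_k\ge\gamma_k^4/(g_k^TB_kg_k)$, which proves (i).

For $j<i$ we have
$$q_j^Tp_i=(q_j-q_i)^T(p_i-p_j)=(p_i-p_j)^TB_k(p_i-p_j)\in[0,\delta_k],$$
and also $\|q_j\|>\eta_k\gamma_k$. Therefore
$$\eta_k^2\gamma_k^2\|p_i\|^2=\eta_k^2\gamma_k^2\sum_{j<i}\frac{(q_j^Tp_i)^2}{\|q_j\|^2}\le n\delta_k^2.\qquad\square$$

## 3 Complexity of the TRN method

Assumption A holds throughout this section, and $0<\varepsilon\le1$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $D,H,L$ and the parameters of the algorithm. In particular, $c$ does not depend on $n$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

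We shall use the elementary bounds
$$\varepsilon_k/D\le\gamma_k\le HD,\qquad \|B_k\|\lesssim1.$$
Moreover, if $\varepsilon_N>\varepsilon$ and $p>1$, then
$$\sum_{k<N}\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^p}\le\int_\varepsilon^\infty t^{-p}\,dt=\frac{\varepsilon^{1-p}}{p-1}. \tag{3.1}$$

**Lemma 3.1** *If $L\|d_k\|^3\le(3-6\sigma)\delta_k$, then $\lambda_k=1$. If $\lambda_k<1$, then*
$$\varepsilon_k-\varepsilon_{k+1}\gtrsim(\delta_k/\|d_k\|)^{3/2}. \tag{3.2}$$
*In all cases,*
$$\varepsilon_k-\varepsilon_{k+1}\gtrsim\min\{\delta_k,(\gamma_k\delta_k)^{3/4}\}\gtrsim\gamma_k^{9/4}. \tag{3.3}$$

*Proof* Since $d_k^TG_kd_k\le\delta_k$, Taylor's formula gives, for $0<\lambda\le1$,
$$f(x_k+\lambda d_k)\le f(x_k)-\tfrac12\lambda\delta_k+\tfrac L6\lambda^3\|d_k\|^3.$$
So (2.1) holds whenever $L\lambda^2\|d_k\|^3\le(3-6\sigma)\delta_k$. This proves the first claim.

If $\lambda_k<1$, then $\lambda_k/\rho$ was rejected, so $\lambda_k\|d_k\|\gtrsim(\delta_k/\|d_k\|)^{1/2}$. The decrease is at least $\sigma\lambda_k\delta_k$, and (3.2) follows.

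By Lemma 2.1(i), $\delta_k\ge\mu_k\|d_k\|^2$, that is, $(\delta_k/\|d_k\|)^2\ge C_1\gamma_k\delta_k$. This gives the first inequality in (3.3). The second follows from $\delta_k\gtrsim\gamma_k^2$ and $\gamma_k\lesssim1$. $\square$

Convexity improves the estimate $\delta_k\gtrsim\gamma_k^2$, because the curvature in the direction of a solution is small.

**Lemma 3.2** *If $\|r_k\|\le\varepsilon_k/(2D)$ and $\gamma_k\le\varepsilon_k^{1/2}$, then $\delta_k\gtrsim\varepsilon_k^{3/2}$.*

*Proof* Take $x^*\in X$, and put $e=x_k-x^*$, $\Gamma=g_k^Te$ and $h=e^TG_ke$. Then $\varepsilon_k\le\Gamma\le HD^2$, and
$$\Gamma=\int_0^1e^TG(x_k-te)e\,dt\ge\int_0^1\max\{h-LD^3t,0\}\,dt\ge\min\Big\{\frac h2,\frac{h^2}{2LD^3}\Big\}.$$
Hence $h\lesssim\Gamma^{1/2}$, and $e^TB_ke\le h+C_1\gamma_kD^2\lesssim\Gamma^{1/2}$. The Cauchy–Schwarz inequality gives
$$\Gamma=-d_k^TB_ke+r_k^Te\le(\delta_k\,e^TB_ke)^{1/2}+\Gamma/2.$$
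Thus $\delta_k\gtrsim\Gamma^{3/2}\ge\varepsilon_k^{3/2}$. $\square$

**Theorem 3.3** *If $1/4\le\nu\le\infty$, then $N_\nu(\varepsilon)\lesssim\varepsilon^{-7/8}$ in every dimension.*

*Proof* Since $\gamma_k\lesssim1$, we have $\|r_k\|\lesssim\gamma_k^{6/5}$. So there is a constant $c>0$ such that $\gamma_k\le c\,\varepsilon_k^{5/6}$ implies both hypotheses of Lemma 3.2. In that case (3.3) and $\gamma_k\gtrsim\varepsilon_k$ give
$$\varepsilon_k-\varepsilon_{k+1}\gtrsim\min\{\varepsilon_k^{3/2},(\varepsilon_k^{5/2})^{3/4}\}\gtrsim\varepsilon_k^{15/8}.$$
If $\gamma_k>c\,\varepsilon_k^{5/6}$, then (3.3) gives $\varepsilon_k-\varepsilon_{k+1}\gtrsim\gamma_k^{9/4}\gtrsim\varepsilon_k^{15/8}$ as well. Now apply (3.1) with $p=15/8$. $\square$

With a loose tolerance, a single step may lower $f$ very little. The next proof shows that such a step contracts the gradient.

**Theorem 3.4** *If $0\le\nu<\infty$, then $N_\nu(\varepsilon)\lesssim n^{3/4}\varepsilon^{-(1+3\nu)/2}$.*

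*Proof* Put $\tau_k=\lambda_k\|d_k\|/\sqrt{\gamma_k}$. We have
$$g_k+\lambda_kG_kd_k=(1-\lambda_k)g_k+\lambda_kr_k-\lambda_k\mu_kd_k$$
and $\|r_k\|\le\gamma_k/2$. Assumption A(iii) therefore yields
$$\frac{\gamma_{k+1}}{\gamma_k}\le1-\frac{\lambda_k}2+C_1\sqrt{HD}\,\tau_k+\frac L2\tau_k^2. \tag{3.4}$$
Fix a constant $\bar\tau>0$ such that the right side is at most $3/4$ when $\lambda_k=1$ and $\tau_k\le\bar\tau$. Call such iterations *short*. Call the other iterations with $\lambda_k=1$ *long*, and those with $\lambda_k<1$ *damped*.

Suppose $\varepsilon_N>\varepsilon$. We count the indices $k<N$ of each kind. Lemma 2.1(ii) gives
$$\delta_k/\|d_k\|\gtrsim n^{-1/2}\gamma_k^{1+\nu}. \tag{3.5}$$
By (3.2), a damped iteration satisfies $\varepsilon_k-\varepsilon_{k+1}\gtrsim n^{-3/4}\varepsilon_k^{3(1+\nu)/2}$. By (3.1), the number of damped iterations is $\lesssim n^{3/4}\varepsilon^{-(1+3\nu)/2}$.

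From (2.1) and (3.5) we also get $\varepsilon_k-\varepsilon_{k+1}\gtrsim n^{-1/2}\tau_k\varepsilon_k^{3/2+\nu}$. Let $S$ be the sum of $\tau_k$ over the long and damped iterations. Then (3.1) gives
$$S\lesssim n^{1/2}\varepsilon^{-1/2-\nu},$$
and there are at most $S/\bar\tau$ long iterations.

Finally, (3.4) gives $\log(\gamma_{k+1}/\gamma_k)\le c\tau_k$ for a constant $c$, and $\gamma_0/\gamma_N\le HD^2/\varepsilon$. So the number of short iterations is at most
$$\frac{cS+\log(HD^2/\varepsilon)}{\log(4/3)}.$$
Adding the three counts proves the theorem. $\square$

The best global bound is obtained at $\nu=0$, while the quadratic convergence theorem of [11] uses $\nu=1$. The two can be combined.

**Modified rule** Let $p'$ be the first CG iterate with residual norm at most $\gamma_k/2$. Let $p''$ be the first with residual norm at most $\min\{1/2,C\gamma_k\}\gamma_k$. Take $d_k=p''$ if $\|p''\|\le\gamma_k^{3/4}$, and $d_k=p'$ otherwise.

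The norms $\|p_i\|$ increase with $i$ [16]. So the inner loop may be abandoned as soon as $p'$ is known and $\|p_i\|>\gamma_k^{3/4}$.

**Theorem 3.5** *With the modified rule, the method reaches $\varepsilon_k\le\varepsilon$ in $\lesssim n^{3/4}\varepsilon^{-1/2}$ iterations. Suppose in addition that $\|g(x)\|\ge c\,\mathrm{dist}(x,X)$ for some $c>0$ near an accumulation point $\bar x$ of $\{x_k\}$. Then $x_k\to\bar x$ Q-quadratically.*

*Proof* Lemmas 2.1(i) and 3.1 and inequality (3.4) hold for both choices of $d_k$. If $\|d_k\|\le\gamma_k^{3/4}$, then $\|d_k\|^3\lesssim\gamma_k^{1/4}\delta_k$ and $\tau_k\le\gamma_k^{1/4}$. Such an iteration is therefore short whenever $\gamma_k$ is below a suitable constant. By (3.3), the number of iterations with $\gamma_k$ above that constant is $\lesssim1$. Each of these has $\tau_k\lesssim1$, since $\lambda_k\|d_k\|\le D$.

All remaining iterations use $p'$ and satisfy (3.5) with $\nu=0$. The count in the proof of Theorem 3.4 now gives the first claim. In particular, every accumulation point lies in $X$.

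For the second claim, the constants in $O(\cdot)$ may depend on $f$. Let $x_k$ be near $\bar x$, and let $e$ be $x_k$ minus its projection on $X$. Then $\|e\|=O(\gamma_k)$, and hence $\|g_k-B_ke\|=O(\gamma_k^2)$. Since $\|B_k^{-1}\|\le1/(C_1\gamma_k)$,
$$p''=-e+B_k^{-1}\big[(B_kp''+g_k)-(g_k-B_ke)\big]=O(\gamma_k).$$
So, for $x_k$ close enough to $\bar x$, we have $d_k=p''$, $\lambda_k=1$ and
$$\gamma_{k+1}\le\|r_k\|+\mu_k\|d_k\|+\tfrac L2\|d_k\|^2=O(\gamma_k^2).$$
By induction the later iterates stay near $\bar x$, and $\sum_{j\ge k}\|d_j\|=O(\gamma_k)$. The sequence therefore converges, necessarily to $\bar x$, and
$$\|x_{k+1}-\bar x\|=O(\gamma_{k+1})=O(\gamma_k^2)=O(\|x_k-\bar x\|^2).\qquad\square$$

## 4 Worst-case examples

We now show that the exponents in Theorems 3.3 and 3.4 combine to give the exact worst case.

In the main example the gradient has norm of order $\varepsilon$, but the slope along the path is only of order $\theta\varepsilon$, where $\theta$ is small. The path has length of order $1/\theta$. A zigzag in one coordinate makes the line search accept only steps of length $\Delta\asymp(\theta\varepsilon)^{1/2}$. The difficulty is to fit such a path into a bounded set while keeping $f$ convex. The first lemma provides the path.

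**Lemma 4.1** *There is an absolute constant $c>0$ with the following property. If $0<\Delta\le\theta\le c$, then there are an integer $m$ with $c\le m\theta\Delta\le1/8$ and unit vectors $y_0,\dots,y_{m+1}\in R^5$ such that each $T_k=(y_{k+1}-y_k)/\Delta$ is a unit vector and, for distinct $j,k\le m$,*
$$\|y_j-y_k\|\ge\Delta/80,\qquad 2\theta\|T_j-T_k\|\le\|y_j-y_k\|, \tag{4.1}$$
$$8\theta\,\big|(j-k)\Delta-T_k^T(y_j-y_k)\big|\le\|y_j-y_k\|^2. \tag{4.2}$$

*Proof* All constants in this proof are absolute. Let $e_0,e_1$ be the standard basis of $\mathbb C^2=R^4$. For an integer $J\ge0$, put
$$Z(t)=\sum_{j=0}^J10^j\exp(\mathrm i\,t/100^j)\,e_{j\bmod2}.$$
Then $\|Z\|\le10^{J+1}/9$, $\|Z'\|\le10/9$ and $\|Z''\|\le2$.

Let $0<\tau=|t-t'|\le100^J$, and let $j\ge0$ be the least integer with $\tau\le\pi100^j$. Between $t$ and $t'$, the increment of the $j$th term has norm
$$\chi=2\cdot10^j\sin\frac{\tau}{2\cdot100^j}\ge\frac2\pi\,\tau10^{-j}.$$
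The other terms in the same complex coordinate cannot cancel it:

- The increments of the terms $j+2,j+4,\dots$ total at most $\tau10^{-j}/99\le\chi/20$.
- If $j\ge2$, those of the terms $j-2,j-4,\dots$ total at most $2.1\cdot10^{j-2}$. This is at most $0.7\chi$, because $\tau>\pi100^{j-1}$ gives $\chi\ge3\cdot10^{j-2}$.

Hence
$$\|Z(t)-Z(t')\|\ge\chi/4\ge\min\{\tau,\sqrt\tau\}/40.$$

Put $\xi=10^{-J-1}$ and $z(t)=\xi Z(t/\xi)$, so that $\|z\|\le1/9$. On $[0,1/(100\xi)]$, consider the curve $Y=(z,\sqrt{1-\|z\|^2})$ on the unit sphere of $R^5$. It satisfies
$$\|Y'\|\le2,\qquad\|Y''\|\lesssim1/\xi,\qquad\|Y(t)-Y(t')\|\ge\tfrac1{40}\min\big\{|t-t'|,\sqrt{\xi|t-t'|}\big\}.$$

Let $c_1\ge40$ be a constant to be fixed below. For small $\theta$, we can choose $J$ so that $c_1\theta\le\xi\le10c_1\theta$. Put $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$ with $\|Y(t)-Y(t_k)\|=\Delta$. Then $\Delta/2\le t_{k+1}-t_k\le40\Delta$. So the points $y_k=Y(t_k)$ are defined for $k\le m+1$, where $m=\lfloor1/(8000\xi\Delta)\rfloor$. For small $c$, this $m$ has the required size. The first inequality in (4.1) also follows.

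The vector $T_k$ is the normalized mean of $Y'$ over $[t_k,t_{k+1}]$, and that mean has norm at least $1/40$. Writing now $\tau=|j-k|\Delta$, we obtain
$$\|T_j-T_k\|\lesssim\min\{1,\tau/\xi\},\qquad\|y_j-y_k\|^2\gtrsim\xi\tau\min\{1,\tau/\xi\}.$$
Expressing $y_j-y_k$ as a sum of consecutive increments gives
$$\big|(j-k)\Delta-T_k^T(y_j-y_k)\big|\lesssim\tau\min\{1,\tau/\xi\}.$$
Thus
$$\xi\|T_j-T_k\|\lesssim\|y_j-y_k\|,\qquad \xi\,\big|(j-k)\Delta-T_k^T(y_j-y_k)\big|\lesssim\|y_j-y_k\|^2,$$
with constants independent of $c_1$. Since $\theta\le\xi/c_1$, a large $c_1$ gives (4.1) and (4.2). $\square$

Next we interpolate two convex functions that are affine near each $y_k$. The first is constant along the sequence, and the second decreases steadily.

**Lemma 4.2** *For the points of Lemma 4.1 with $\theta\le1/2$, there are convex $C^\infty$ functions $A,F$ on $R^5$ such that, near each $y_k$ with $k\le m$,*
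$$A(y)=y_k^T(y-y_k),\qquad F(y)=(y_k-2\theta T_k)^T(y-y_k)-2\theta\Delta k. \tag{4.3}$$
*Their first, second and third derivatives have norms at most $2$, $16$ and $c'/\Delta$, where $c'$ is an absolute constant. Moreover, $A(0)\le-3/4$ and $F(0)\le-3/4$.*

*Proof* Let $\ell_0,\dots,\ell_m$ be either family of affine functions in (4.3), and let $a_k=\nabla\ell_k$. Then $\|a_k\|\le2$.

For $j\ne k$ put $R=\|y_j-y_k\|$. We have $y_j^T(y_k-y_j)=-R^2/2$. So (4.2), with $j$ and $k$ interchanged, and (4.1) give
$$\ell_k(y_k)-\ell_j(y_k)\ge R^2/4,\qquad\|a_j-a_k\|\le2R.$$
Put $r=\Delta/2560$, so that $2r\le R/16$. For $\|y-y_k\|\le2r$ it follows that
$$\ell_k(y)-\ell_j(y)\ge R^2/8\ge\|a_j-a_k\|^2/32. \tag{4.4}$$
This is the smooth convex interpolation condition of [17]. Define
$$P(z)=\max_j\big\{\ell_j(z)+\|a_j\|^2/32\big\},\qquad E(y)=\min_z\big\{P(z)+8\|y-z\|^2\big\}.$$
The Moreau envelope $E$ is convex and $2$-Lipschitz, and its gradient is $16$-Lipschitz. Keeping only the $k$th term of $P$ shows that $E\ge\ell_k$. For $\|y-y_k\|\le2r$, the choice $z=y-a_k/16$ and (4.4) show that $E(y)\le\ell_k(y)$.

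Now convolve $E$ with a smooth even probability density supported in the unit ball, rescaled to radius $r$. The result is convex, equals $\ell_k$ on $\|y-y_k\|\le r$, and satisfies the derivative bounds. Finally, $y_k^TT_k=-\Delta/2$ gives $\ell_k(0)\le-1$. So the value at $0$ is at most $-1+1/8+2r\le-3/4$. $\square$

**Theorem 4.3** *Let $n\ge6$ and $0\le\nu\le\infty$. For all positive $D,H,L,C,C_1$, all $\sigma\in(0,1/2)$ and $\rho\in(0,1)$, and all sufficiently small $\varepsilon$,*
$$N_\nu(\varepsilon)\gtrsim\varepsilon^{-\frac12-\frac32\min\{\nu,1/4\}}.$$

*Proof* A run of the algorithm on $f(x/R)$ is $R$ times a run on $f$ in which $C_1$ is replaced by $C_1R$ and, for finite $\nu$, $C$ by $CR^{-\nu}$. Since all the constants are arbitrary, we may assume $D=16$.

We fix the following objects independently of $\varepsilon$:

- A number $\zeta$ with $\max\{2,\rho/\sigma\}<\zeta<1/\sigma$.
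- The function $\Psi(t)=\frac14\log(1+e^{4t})$. It is convex, with $0<\Psi'<1$, $\Psi'(0)=1/2$, $\Psi''(0)=1$, and bounded $\Psi''$ and $\Psi'''$.
- A smooth even convex function $h_0$ with $h_0(t)=|t|$ for $|t|\ge1/4$.
- The function $\Omega(x)=\Omega_0(\|x\|)$, where $\Omega_0$ is smooth and convex, vanishes for $t\le2$, and equals $8(t-3)$ for $t\ge4$.

Put $b=5\varepsilon$. Once $\Delta$ has been chosen, put $h(w)=\Delta h_0(w/\Delta)$. We first treat $\nu>0$.

*Parameters.* Let $K\ge1$ be a large constant, fixed below, and take $\varepsilon$ small depending on $K$. Put
$$\theta=Kb^{\min\{\nu,1/4\}},\qquad\Delta_0=(K\theta b)^{1/2}.$$
Both $\theta$ and $\Delta_0/\theta$ tend to $0$ with $\varepsilon$. For $\Delta\in[\Delta_0,2\Delta_0/\rho]$, define
$$\kappa=(\zeta-2)\theta-\frac\Delta2,\qquad\omega=\big(1+\theta\Delta+\theta^2+(\kappa+\theta)^2\big)^{1/2},\qquad\lambda=\frac{C_1\omega\Delta}\theta.$$
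For small $\varepsilon$ we have $\kappa>0$, $1\le\omega\le2$ and $\lambda<1$. The number $\lambda$ depends continuously on $\Delta$, and its values at the two endpoints differ by a factor of at least $1/\rho$. So we can fix $\Delta$ such that $\lambda$ is a positive integer power of $\rho$. Put
$$\mu=C_1\omega b,\qquad M=\frac{\mu}{(\zeta-2)\theta^2}.$$

*The function.* Let $y\in R^5$ and $w\in R$ be the first six coordinates of $x$. Take $A$ and $F$ from Lemma 4.2, and define $U(x)=A(y)+\kappa\,(h(w)-\Delta/2)$ and
$$f(x)=\frac b2F(y)+\frac{b^2}M\,\Psi\Big(\frac MbU(x)\Big)+b\Big(\frac\kappa2+\theta\Big)h(w)+b\,\Omega(x). \tag{4.5}$$
Every term is smooth and convex. Since $\Delta\le\theta$ and $\kappa\lesssim\theta$,
$$\|\nabla U\|\lesssim1,\qquad\|\nabla^2U\|\lesssim\theta/\Delta,\qquad\|\nabla^3U\|\lesssim\theta/\Delta^2.$$
The chain rule and $M\asymp b/\theta^2$ give, with constants independent of $K$,
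$$\|\nabla^2f\|\lesssim\frac b{\theta^2}+\frac{b\theta}\Delta,\qquad\|\nabla^3f\|\lesssim\frac b{\theta^4}+\frac b{\theta\Delta}+\frac{b\theta}{\Delta^2}.$$
The first bound tends to $0$ with $\varepsilon$. In the second, the first and last terms are at most $1/K$, and the middle term is at most their geometric mean. Fix $K$ so large that $\|\nabla^3f\|\le L$ and, if $\nu$ is finite, $K>2^{\nu+2}C$.

For $0\le k\le m$ put
$$x_k=\big(y_k,(-1)^k\Delta/2\big),\qquad u_k=\big(y_k,(-1)^k\kappa\big),\qquad v_k=\big(T_k,-(-1)^k\big),$$
with any further coordinates equal to zero. Then $\|x_k\|<2$, so $\Omega$ vanishes near $x_k$.

The function $f-b\Omega$ is $4b$-Lipschitz. So $f(x)\le f(x_0)$ implies $8(\|x\|-3)\le4(\|x\|+2)$, that is, $\|x\|\le8$. Thus Assumption A holds. We shall show that the points $x_k$ are the iterates.

*The Newton direction.* We have $x_{k+1}-x_k=\Delta v_k$ and $\|v_k\|^2=2$. From $y_{k+1}^TT_k=-y_k^TT_k=\Delta/2$ we get
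$$u_{k+1}^Tv_k=-u_k^Tv_k=(\zeta-2)\theta,\qquad v_{k+1}^Tv_k=T_{k+1}^TT_k-1\le0. \tag{4.6}$$
Near $x_k$ the functions $A$, $F$ and $h$ are affine, and $U(x_k)=0$. Hence
$$g_k=b(u_k-\theta v_k),\qquad G_k=Mu_ku_k^T,\qquad f(x_k)-f(x_{k+1})=b\theta\Delta. \tag{4.7}$$
In particular, $\gamma_k=\omega b$ and $\mu_k=\mu$. By (4.6),
$$B_kv_k=\mu v_k-M(\zeta-2)\theta u_k=-\frac{\mu}{b\theta}\,g_k.$$
So the exact solution of (1.2) is $(b\theta/\mu)v_k=(\Delta/\lambda)v_k$.

*The inner loop.* The component of $g_k$ orthogonal to $u_k$ has norm at least $b\theta$ for small $\varepsilon$, by (4.6) and (4.7). The first CG step multiplies that component of the residual by $1-\alpha_0\mu$. Since $u_k^Tg_k\ge b$,
$$\alpha_0\mu\le\frac{\mu\gamma_k^2}{M(u_k^Tg_k)^2}\le4(\zeta-2)\theta^2\le\frac12.$$
Therefore $\|q_1\|\ge b\theta/2\ge\theta\gamma_k/4$. This exceeds $\eta_k\gamma_k$: for finite $\nu$ we have $\eta_k\le C(2b)^\nu<\theta/4$, and for $\nu=\infty$ we have $\eta_k=0$. So the inner loop takes a second step. That step is exact, because $B_k$ has only two distinct eigenvalues. Hence $d_k=(\Delta/\lambda)v_k$.

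*The line search.* Let $k<m$. By (4.6) and (4.7),
$$g_k^Tv_k=-\zeta b\theta,\qquad g_{k+1}^Tv_k>0.$$
At steplength $t\lambda$, condition (2.1) asks for a decrease of $t\sigma\zeta b\theta\Delta$. At $t=1$ the actual decrease is $b\theta\Delta$, which suffices because $\sigma\zeta<1$. For $t\ge1/\rho$, convexity and $g_{k+1}^Tv_k>0$ show that the decrease is at most $b\theta\Delta$. This does not suffice, because $\sigma\zeta>\rho$. So $\lambda_k=\lambda$, and the next iterate is $x_{k+1}$.

*The count.* For $k\le m$ we have $F(y_k)\ge-1/4$ and $A(y_k)=0$. Comparing $x_k$ with the point obtained by setting $y=0$, and using Lemma 4.2, we find
$$f(x_k)-f^*\ge\tfrac b2\big(F(y_k)-F(0)\big)\ge b/4>\varepsilon.$$
Consequently
$$N_\nu(\varepsilon)>m\gtrsim\frac1{\theta\Delta}\asymp\theta^{-3/2}b^{-1/2},$$
which is the claim for $\nu>0$.

*The case $\nu=0$.* Here the zigzag alone is enough. Let $y,w\in R$ be the first two coordinates of $x$, let $\beta=\sqrt{\zeta-1}>1$, and put
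$$f(x)=b\big(h(y)+\beta h(w)+\Omega(x)\big).$$
Choose $\Delta\in[\sqrt{Kb},\sqrt{Kb}/\rho]$ so that $\lambda=C_1\sqrt\zeta\,\Delta$ is a positive integer power of $\rho$. For $k\Delta\le1/2$, put $x_k=(1-k\Delta,(-1)^k\beta\Delta/2)$.

We have $\|\nabla^2f\|\lesssim b/\Delta$, $\|\nabla^3f\|\lesssim1/K$, $f\ge b\Omega$ and $f(x_0)\le2b$. So Assumption A holds for large $K$ and small $\varepsilon$.

Since $G_k=0$ and $g_k=b(1,(-1)^k\beta)$, the first CG step is exact, and $\lambda d_k=x_{k+1}-x_k$. Moreover,
$$f(x_k)-f(x_{k+1})=b\Delta,\qquad\lambda g_k^Td_k=-\zeta b\Delta,\qquad\lambda g_{k+1}^Td_k=(\zeta-2)b\Delta>0.$$
The line search therefore selects $\lambda$, as above. Finally, $f(x_k)-f^*\ge b(1/2-h(0))>\varepsilon$ for $k\le1/(2\Delta)$. Hence $N_0(\varepsilon)\gtrsim\varepsilon^{-1/2}$. $\square$

Theorems 3.3, 3.4 and 4.3 together prove (1.3). Table 1 compares the stopping rules. Each outer iteration uses between $1$ and $n$ CG steps, so in fixed dimension the same orders hold for the total number of Hessian–vector products.

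**Table 1** Worst-case number of outer iterations under Assumption A, for fixed $n\ge6$ and $\sigma<1/2$

| Inner stopping rule | Iterations |
|---|---|
| Exact solves (RN method) | $\Theta(\varepsilon^{-7/8})$ |
| $\nu\ge1/4$, including the rule of [11] | $\Theta(\varepsilon^{-7/8})$ |
| $0<\nu<1/4$ | $\Theta(\varepsilon^{-(1+3\nu)/2})$ |
| Constant relative tolerance | $\Theta(\varepsilon^{-1/2})$ |
| Modified rule of Sect. 3 | $O(\varepsilon^{-1/2})$ |

The separation also occurs on individual problems. On the function (4.5) built for $\nu=1$, the RN method and the method of [11] both need $\gtrsim\varepsilon^{-7/8}$ iterations. From the same starting point, TRN(0) and the modified rule need only $O(\varepsilon^{-1/2})$.

The examples depend on $\varepsilon$, as is usual for worst-case bounds. We have not determined the worst case for $n\le5$, nor whether the factor $n^{3/4}$ in Theorems 3.4 and 3.5 is necessary.
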